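# BLP's fixed-point iteration with normal random coefficients is a contraction after a change of units

Claude

*Autonomous unpublished manuscript*

**Abstract**

The untruncated BLP operator is not a contraction in the mean utilities $\delta$. I show that with normal random coefficients, however correlated, it is a global contraction in the variables $\exp(\delta/p)$ for every $p\ge 1+\Delta^2/2$, where $\Delta^2$ is the largest variance of a taste difference between two alternatives. In a suitably weighted sup-norm, its modulus is exactly $(1-\hat s_0)^{1/p}$, where $\hat s_0$ is the outside share. For general light-tailed tastes, some smooth coordinatewise change of variables makes the operator a contraction if and only if the outside share exceeds a critical value. This value is zero for log-concave tastes, but it can be arbitrarily close to one with two consumer types.

**JEL Codes:** C25, C63, L13

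**Keywords:** Random coefficients logit demand, BLP, Contraction mapping, Outside share

Berry, Levinsohn, and Pakes (1995), or BLP, recover mean utilities from observed shares $\hat{\mathbf s}$ by iterating

$$T(\delta)=\delta+\log\hat{\mathbf s}-\log\mathcal S(\delta),\tag{1}$$

where $\mathcal S(\delta)$ is the vector of predicted shares. Although (1) is known as "the BLP contraction," Zerecero (2025) points out that its Lipschitz constant in the sup-norm is one, and that BLP's contraction theorem covers only a truncated operator. He proves that the iteration converges anyway. He also argues that the Lipschitz constants of Dubé, Fox, and Su (2012), which fall with the outside share, cannot be global, and he bounds the local rate of convergence instead.

In this note I ask whether the failure of contraction belongs to the algorithm or to the units in which utilities are measured. In the plain logit model it belongs to the units. With $y=\exp(\delta)$, the iteration reads $y_j\leftarrow\hat s_j(1+\sum_k y_k)$, which contracts the $\ell^1$ norm by the factor $1-\hat s_0$.

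With random coefficients these particular units can fail. My main result is that, for normal coefficients, the units $\exp(\delta/p)$ always work once $p$ exceeds an explicit threshold. The modulus is exactly $(1-\hat s_0)^{1/p}$. So there is a global Lipschitz constant below one, and it falls with the outside share. It yields an error bound for every iterate that depends neither on the number of products nor on how small their shares are. I then determine, for any light-tailed taste distribution, when some choice of units works. There are markets in which none does.

An abstract contraction metric exists under weak convergence conditions (Meyers, 1967), but it is built from the orbits of the map and gives no usable rate. I allow only changes of units that act product by product, in the spirit of the separable metrics used for monotone systems (Coogan, 2019).

The closest quantitative results concern Sinkhorn's algorithm, which is (1) with the outside option updated as well (see Bonnet et al., 2022). Fukasawa (2024) studies this variant for demand estimation, and reports that a 2026 paper by Zerecero proves it non-expansive and globally convergent. For bounded tastes it contracts Hilbert's metric (Franklin and Lorenz, 1989), with a bound that tends to one as the range of tastes grows. Under log-concavity and related conditions, Chizat, Delalande, and Vaškevičius (2024) and Chiarini, Conforti, Greco, and Tamanini (2024) prove geometric convergence of its dual objective or relative entropy. None of these results gives a contraction modulus for (1). My key inequality strengthens, for normal tastes, a concavity property used by Delalande (2022, Proposition 4.1). The use of the Brascamp–Lieb inequality for such estimates follows Delalande and Mérigot (2023).

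## 1 The model and its units

There are $J$ products and an outside option $0$, with $\delta_0=\mu_0=0$. A consumer with tastes $\mu=(\mu_1,\dots,\mu_J)\sim F$ chooses alternative $j$ with probability

$$\pi_j=\frac{\exp(\delta_j+\mu_j)}{\sum_{k=0}^J\exp(\delta_k+\mu_k)},$$

and $\mathcal S_j(\delta)=\mathbb E[\pi_j]$. All observed shares $\hat s_0,\dots,\hat s_J$ are positive, and $\delta^*$ is the fixed point of $T$. Throughout, tastes are *light-tailed*, meaning that $\mathbb E\exp(4\|\mu\|_\infty)<\infty$. This covers normal distributions, their finite mixtures, and every finite set of simulation draws. It excludes lognormal coefficients.

Write $\pi_j^\infty$ and $\mathcal S_j^\infty$ for the choice probabilities and shares when the outside option is removed. Let $q_j=\hat s_j/(1-\hat s_0)$ be the relative inside shares, and fix a vector $\delta^\infty$ with $\mathcal S^\infty(\delta^\infty)=q$.[^1]

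**What counts as a change of units?** A *change of units* is a map $h(\delta)=(h_1(\delta_1),\dots,h_J(\delta_J))$ in which each $h_j:\mathbb R\to\mathbb R$ is continuously differentiable with $h_j'>0$. I say that $T$ is a *contraction in the units $h$* if, for some norm and some $c<1$,

$$\|h(T(\delta))-h(T(\delta'))\|\le c\,\|h(\delta)-h(\delta')\|\qquad\text{for all }\delta,\delta'\in\mathbb R^J.$$

The iterates themselves are unchanged, and nothing is truncated. The main example combines the units $\exp(\delta/p)$ with a weighted sup-norm. For $a\in\mathbb R^J$, let

$$d_a(\delta,\delta')=\max_j\big|e^{(\delta_j-a_j)/p}-e^{(\delta'_j-a_j)/p}\big|.$$

[^1]: Such a vector minimizes $\mathbb E\log\sum_{k\ge1}e^{\delta_k+\mu_k}-q\cdot\delta$. This function is unchanged by adding a common constant to $\delta$, and it is at least $\max_k\delta_k-q\cdot\delta-\mathbb E\|\mu\|_\infty$. Hence its minimum is attained.

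## 2 Contraction properties of the untruncated operator

This section states the results and the ideas behind them. Complete proofs are in the Appendix.

**Assumption 1.** *The vector $\mu$ is normal with mean zero and an arbitrary covariance matrix.*

Equivalently, $\mu_j=x_j\cdot Z$ with $Z\sim\mathcal N(0,I_K)$, $x_j\in\mathbb R^K$, and $x_0=0$. Define

$$\Delta_{jk}^2=\operatorname{Var}(\mu_j-\mu_k)=|x_j-x_k|^2,\qquad \Delta=\max_{0\le j,k\le J}\Delta_{jk}.$$

**Proposition 1.** *Let Assumption 1 hold and let $p\ge1+\Delta^2/2$. For every $a\in\mathbb R^J$, the smallest Lipschitz constant of $T$ on $(\mathbb R^J,d_a)$ is*

$$L(a)=\max_j\left(\frac{\hat s_j}{\mathcal S_j^\infty(a)}\right)^{1/p}.$$

*In particular, $T$ is a contraction for $d_{\delta^\infty}$ with modulus exactly $(1-\hat s_0)^{1/p}$. No norm gives a smaller modulus in the units $\exp(\delta/p)$.*

The proof shows that in these units every component of the operator is increasing and convex. Its slope is therefore greatest at infinity, where the outside option no longer matters and the slope can be computed.

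The constant $L(a)$ costs one share evaluation. It is below one for all $a$ near $\delta^*$, because $\mathcal S_j^\infty>\mathcal S_j$. Taking $a$ to be a late iterate thus gives a computable stopping rule:

$$d_a(\delta^{t+1},\delta^*)\le\frac{L(a)}{1-L(a)}\,d_a(\delta^{t+1},\delta^t).$$

There is also a bound in the original units.

**Corollary 1.** *Let Assumption 1 hold and put $c=(1-\hat s_0)^{1/(1+\Delta^2/2)}$. The spectral radius of the Jacobian at the fixed point satisfies $\rho(\nabla T(\delta^*))\le c$. From the logit starting value $\delta_j^0=\log(\hat s_j/\hat s_0)$,*

$$\|\delta^t-\delta^*\|_\infty\le7\Delta^2c^{\,t}\qquad\text{for all }t\ge0.$$

Zerecero's (2025) Proposition 3 assumes that the $\mu_j$ are independent, with largest variance $\bar\sigma^2$. His bound on the spectral radius is below one only when $\hat s_0>e^{\bar\sigma^2}/(1+e^{\bar\sigma^2})$. In his setting, Corollary 1 gives $(1-\hat s_0)^{1/(1+\bar\sigma^2)}$, which is below one for every outside share. I do not claim that it is a sharp bound on the local rate, and his can be smaller when $\hat s_0$ is near one.

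The next result concerns smaller exponents, including the units $\exp(\delta)$ in which the iteration is often coded, following Nevo (2000).

**Proposition 2.** *Let Assumption 1 hold.*

*(i) If $T$ is a contraction in the units $\exp(\delta/p)$ with $p>0$, then for every product $j$ and every alternative $k\ne j$,*

$$p>1+\frac{\Delta_{jk}^2}{8\log2}+\log_2\hat s_j.$$

*(ii) For every $\kappa\in[0,1/2)$, there is a two-product market in which $T$ is not a contraction in the units $\exp(\delta/p)$ with $p=1+\kappa\Delta^2$.*

*(iii) In the units $\exp(\delta)$, the smallest Lipschitz constant of $T$ for the $\ell^1$ norm is*

$$\max_{1\le k\le J}\ \max_{0\le l\le J}\ e^{\Delta_{kl}^2}\sum_{j=1}^J\hat s_j\,e^{-\Delta_{jk}^2/2}.$$

Thus, for every covariance matrix, the smallest exponent that works for all share vectors lies between $1+0.18\Delta^2$ and $1+0.5\Delta^2$. The constant $1/2$ in Proposition 1 cannot be lowered.

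**Simulated shares.** Proposition 1 survives simulation if $p$ is raised slightly.

**Proposition 3.** *Fix $K$, $\bar\Delta>0$, and $p>1+\bar\Delta^2/2$. Let $Z_1,Z_2,\dots$ be independent draws from $\mathcal N(0,I_K)$. With probability one, there is an $n_0$ such that for all $n\ge n_0$ the conclusions of Proposition 1 hold when every expectation is replaced by an average over $Z_1,\dots,Z_n$. The same $n_0$ serves for all $J$, all share vectors, and all $x_1,\dots,x_J\in\mathbb R^K$ with $\Delta\le\bar\Delta$.*

**Other taste distributions.** Without normality, the outside share decides whether suitable units exist.

**Proposition 4.** *Let $F$ be light-tailed. There is a number $s_0^{\rm crit}\in[0,1)$, depending only on $F$ and $q$, such that the following are equivalent:*

*(a) $\hat s_0>s_0^{\rm crit}$.*

*(b) $T$ is a contraction in the units $\exp(\delta/p)$ for all sufficiently large $p$.*

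*(c) $T$ is a contraction in some units.*

*If $\mu$ is an affine function of a random vector with a log-concave density, then $s_0^{\rm crit}=0$. In contrast, for every $J\ge2$ and every $q$, there are two-point distributions $F$ with $s_0^{\rm crit}$ arbitrarily close to one.*

Exponential units therefore work whenever any units do. Equation (6) in the Appendix gives a formula for $s_0^{\rm crit}$. The two-point examples have a small group of consumers with a strong taste for one product. The iteration still converges in these markets, by Zerecero's theorem. But when $\hat s_0\le s_0^{\rm crit}$, no change of units and no norm makes it a contraction.

## 3 Conclusion

With normal random coefficients, the untruncated BLP operator is a contraction once utilities are measured in the units $\exp(\delta/p)$. Taste heterogeneity determines the exponent that is needed, and the outside share then determines the modulus exactly. For other light-tailed tastes, a change of units restores contraction precisely when the outside share is above a critical level.

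## APPENDIX

I first reduce Proposition 1 to a comparison of two variances, which I prove for normal and then for simulated tastes. Propositions 2 and 4 follow from studying the Jacobian in the new units.

### Proofs of Propositions 1 and 3

It is convenient to let $\delta_0$ vary as well. For $\delta\in\mathbb R^{J+1}$ and $0\le j\le J$, define

$$\tau_j(\delta)=\delta_j-\log\mathcal S_j(\delta)=-\log\mathbb E\left[\frac{e^{\mu_j}}{\sum_{k=0}^Je^{\delta_k+\mu_k}}\right].$$

Then $T_j=\log\hat s_j+\tau_j$ when $\delta_0=0$. Let $\mathbb E_j[\,\cdot\,]=\mathbb E[\pi_j\,\cdot\,]/\mathbb E[\pi_j]$ average over the buyers of $j$, and put $A_{jk}=\mathbb E_j[\pi_k]$. For $v\in\mathbb R^{J+1}$, let $f=\sum_k\pi_kv_k$, and define the variances within and between these buyers,

$$W=\mathbb E_j\Big[\sum_k\pi_k(v_k-f)^2\Big],\qquad B=\operatorname{Var}_j(f).$$

Differentiation and the law of total variance give

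$$\frac{\partial\tau_j}{\partial\delta_k}=A_{jk},\qquad v^\top\nabla^2\tau_j\,v=W-B,\qquad \sum_kA_{jk}v_k^2-\Big(\sum_kA_{jk}v_k\Big)^2=W+B.\tag{2}$$

**Lemma 1 (A sufficient condition).** *Let $F$ be light-tailed and $p\ge1$. The conclusions of Proposition 1 hold if*

$$(p-1)W\ge(p+1)B\qquad\text{for all }j,\ \delta,\ v.\tag{3}$$

*Proof.* On $[0,\infty)^{J+1}$, define $N_j(0)=0$ and otherwise

$$N_j(y)=\left(\mathbb E\left[\frac{e^{\mu_j}}{\sum_{k=0}^Jy_k^p\,e^{\mu_k}}\right]\right)^{-1/p}.$$

This function is nondecreasing, homogeneous of degree one, and continuous by dominated convergence. In the interior, $\log N_j(y)=\tau_j(p\log y)/p$. Along the line $y_k(t)=y_k(1+tv_k)$, equation (2) gives, at $t=0$,

$$(\log N_j)'=\sum_kA_{jk}v_k,\qquad(\log N_j)''=p(W-B)-\sum_kA_{jk}v_k^2.$$

Hence

$$N_j''/N_j=p(W-B)-(W+B)\ge0$$

by (3). So $N_j$ is convex and, being homogeneous, subadditive.

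In the units $y=\exp(\delta/p)\in(0,\infty)^J$, the operator $T$ becomes $Y_j(y)=\hat s_j^{1/p}N_j(1,y)$. Let $\omega=\exp(a/p)$, and note that

$$\hat s_j^{1/p}N_j(0,\omega)=\omega_j\big(\hat s_j/\mathcal S_j^\infty(a)\big)^{1/p}.\tag{4}$$

If $d_a(\delta,\delta')=u$, then $y\le y'+u\omega$. Monotonicity and subadditivity give

$$Y_j(y)\le Y_j(y')+u\,\hat s_j^{1/p}N_j(0,\omega)\le Y_j(y')+uL(a)\omega_j.$$

Exchanging $y$ and $y'$ shows that $L(a)$ is a Lipschitz constant.

Conversely, as $t\to\infty$, the ratio $(Y_j(t\omega)-Y_j(\omega))/(t-1)$ tends to (4), so no smaller constant works. For $a=\delta^\infty$, the limiting vector is $(1-\hat s_0)^{1/p}\omega$. This gives the lower bound in every norm. □

**Remark 1.** *The Lipschitz bound holds on the closed orthant $[0,\infty)^J$, which is complete and which $Y$ maps into its interior. Banach's theorem therefore gives existence, uniqueness, and convergence directly.*

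**Theorem 1 (Brascamp and Lieb, 1976, Theorem 4.1).** *Let $Z$ have density proportional to $e^{-U}$ on $\mathbb R^K$, where $U$ is $C^2$ with positive definite Hessian. For every $C^1$ function $f$ with finite variance,*

$$\operatorname{Var}f(Z)\le\mathbb E\big[\nabla f^\top(\nabla^2U)^{-1}\nabla f\big].$$

**Lemma 2 (Variance comparison).** *Under Assumption 1, $B\le\dfrac{\Delta^2}{4+\Delta^2}\,W$.*

*Proof.* Under $\mathbb E_j$, the vector $Z$ has density proportional to $e^{-U}$, where

$$U(z)=\tfrac12|z|^2-x_j\cdot z+\log\sum_ke^{\delta_k+x_k\cdot z}.$$

Thus $\nabla^2U=I+C$, where $C=\operatorname{Cov}_\pi(x_k)$ is computed by drawing $k$ from the choice probabilities at $z$. For a unit vector $u$, the numbers $u\cdot x_k$ lie in an interval of length $\Delta$, so $u^\top Cu\le\Delta^2/4$. It follows that $C\preceq\frac{\Delta^2}{4+\Delta^2}(I+C)$.

Since $\nabla f=\operatorname{Cov}_\pi(x_k,v_k)$, the Cauchy–Schwarz inequality gives, for every $u\in\mathbb R^K$,

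$$(u\cdot\nabla f)^2\le u^\top Cu\,\operatorname{Var}_\pi(v_k)\le\frac{\Delta^2}{4+\Delta^2}\,u^\top(I+C)u\,\operatorname{Var}_\pi(v_k).$$

Taking $u=(I+C)^{-1}\nabla f$ yields

$$\nabla f^\top(I+C)^{-1}\nabla f\le\frac{\Delta^2}{4+\Delta^2}\operatorname{Var}_\pi(v_k).$$

Now apply Theorem 1. □

*Proof of Proposition 1.* If $p\ge1+\Delta^2/2$, then $(p-1)/(p+1)\ge\Delta^2/(4+\Delta^2)$. Lemma 2 gives (3), and Lemma 1 applies. □

**Lemma 3 (Distance from the logit inversion).** *Under Assumption 1, $|\tau_j(\delta)-\tau_k(\delta)|\le\Delta^2/2$ for all $\delta$ and all $0\le j,k\le J$.*

*Proof.* Let $D(z)=\sum_le^{\delta_l+x_l\cdot z}$, and let $\mathcal X$ be the convex hull of $x_0,\dots,x_J$. Then $\tau_j=-\phi(x_j)$, where

$$\phi(x)=\log\mathbb E\big[e^{x\cdot Z}/D(Z)\big]=\tfrac12|x|^2+\log\mathbb E\big[1/D(Z+x)\big].$$

Because $\nabla\log D$ takes values in $\mathcal X$, so does its weighted average $x-\nabla\phi(x)$. Integrating from $x_k$ to $x_j$ gives, for some $\bar x\in\mathcal X$,

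$$\phi(x_j)-\phi(x_k)=\tfrac12|x_j-\bar x|^2-\tfrac12|x_k-\bar x|^2.$$

Both terms on the right lie in $[0,\Delta^2/2]$. □

*Proof of Corollary 1.* Let $p=1+\Delta^2/2$, $\varepsilon^t=\delta^t-\delta^*$, and $b=\exp((\delta^\infty-\delta^*)/p)$. Lemma 3 at $\delta^*$, with $k=0$, gives $\|\varepsilon^0\|_\infty\le\Delta^2/2$. It also shows that the coordinates of $\delta^*-\log\hat{\mathbf s}$ differ from one another by at most $\Delta^2/2$. Letting $\delta_0\to-\infty$ in the lemma gives the same for $\delta^\infty-\log\hat{\mathbf s}$. Hence $\max_jb_j/\min_jb_j\le e^{\Delta^2/p}\le e^2$.

We have $d_{\delta^\infty}(\delta^t,\delta^*)=\max_j|e^{\varepsilon_j^t/p}-1|/b_j$. Proposition 1 and $\Delta^2/(2p)\le1$ therefore give

$$\varepsilon_j^t\le p\big(e^{\varepsilon_j^t/p}-1\big)\le p\,e^2c^t\big(e^{\Delta^2/(2p)}-1\big)\le\tfrac12e^2(e-1)\Delta^2c^t\le7\Delta^2c^t.$$

For the other direction, let $A^*=\nabla T(\delta^*)$, which is nonnegative. The Jacobian of $Y$ at its fixed point $y^*$ is $\operatorname{diag}(y^*)A^*\operatorname{diag}(y^*)^{-1}$. Proposition 1 thus implies $A^*b\le cb$, and so $\rho(A^*)\le c$. Each $T_j$ is convex by (2) and Lemma 2, so $\varepsilon^{t+1}\ge A^*\varepsilon^t$. Consequently

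$$\varepsilon^t\ge-\tfrac12\Delta^2(A^*)^t\mathbf 1\ge-\tfrac12e^2\Delta^2c^t\,\mathbf 1.\qquad\square$$

*Proof of Proposition 3.* Let $\mathcal G$ be the class of functions $e^\varphi$ on $\mathbb R^K$ such that $\varphi(0)=0$ and $\varphi$ is $3\bar\Delta$-Lipschitz. Its members lie between $e^{-3\bar\Delta|z|}$ and the integrable function $e^{3\bar\Delta|z|}$. On every ball, $\mathcal G$ is totally bounded in the sup-norm, by the Arzelà–Ascoli theorem. Apply the strong law of large numbers to a finite net on a large ball, and to the upper envelope outside it. Since the means are bounded away from zero, this gives

$$\sup_{g\in\mathcal G}\left|\frac{n^{-1}\sum_{i\le n}g(Z_i)}{\mathbb E\,g(Z)}-1\right|\to0\qquad\text{almost surely.}$$

In any market with $\Delta\le\bar\Delta$, each $\log\pi_k$ is $\bar\Delta$-Lipschitz in $z$. A product of at most three choice probabilities is thus a constant multiple of a member of $\mathcal G$. Now write

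$$W=\frac12\sum_{k,l}\frac{\mathbb E[\pi_j\pi_k\pi_l]}{\mathbb E[\pi_j]}(v_k-v_l)^2,\qquad W+B=\frac12\sum_{k,l}\frac{\mathbb E[\pi_j\pi_k]\,\mathbb E[\pi_j\pi_l]}{\mathbb E[\pi_j]^2}(v_k-v_l)^2.$$

All terms are nonnegative. So simulation multiplies each sum by a factor that tends to one, uniformly over markets and over $j$, $\delta$, and $v$.

Condition (3) can be written as $W\ge\frac12(1+1/p)(W+B)$. By Lemma 2, the exact integrals satisfy it with $1+\bar\Delta^2/2$ in place of $p$. Since $p$ is strictly larger, the simulated sums satisfy (3) for all large $n$. Apply Lemma 1 to the empirical distribution. □

### Proof of Proposition 2

From now on $\delta_0=0$ and $\alpha=1/p$. In the units $\exp(\alpha\delta)$, the Jacobian of $T$ is the nonnegative matrix

$$M_{jk}=e^{\alpha(T_j(\delta)-\delta_k)}A_{jk}(\delta),\qquad1\le j,k\le J.\tag{5}$$

If $T$ is a contraction in these units with modulus $c$, then $M_{jj}\le\rho(M)\le c$ for every $\delta$.

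*(i)* Put $\sigma=\Delta_{jk}$ and $\Lambda(u)=1/(1+e^{-u})$. Hold $\delta_j-\delta_k=-\sigma^2/2$, and let $\delta_l-\delta_k\to-\infty$ for every other alternative $l$. With $G\sim\mathcal N(0,\sigma^2)$, a Gaussian change of measure gives

$$\mathbb E[\pi_j^i]\to\mathbb E\big[\Lambda(G-\sigma^2/2)^i\big]=e^{-\sigma^2/8}\,\mathbb E\left[\frac{\Lambda(G)^{i-1}}{2\cosh(G/2)}\right],\qquad i=1,2.$$

The limit of $\mathcal S_j$ is therefore at most $e^{-\sigma^2/8}/2$. Since $\Lambda(G)+\Lambda(-G)=1$, we also have $A_{jj}\to1/2$. As $M_{jj}=(\hat s_j/\mathcal S_j)^\alpha A_{jj}$, it follows that

$$\big(2\hat s_je^{\sigma^2/8}\big)^{1/p}\le2c<2.$$

Taking logarithms gives the claim.

*(ii)* Let $J=2$ and $\mu_1=-\mu_2=\Delta Z/2$ with $Z$ scalar, and put $\vartheta=\mathbb E\tanh^2(\Delta Z/2)$. Suppose that $T$ is a contraction in the units $\exp(\alpha\delta)$ for every share vector. Take $\delta=(t,t)$ with $t\to\infty$, and then let $(2\hat s_1,2\hat s_2)\to(1+\eta,1-\eta)$. The matrix (5) tends to

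$$M=\frac12\begin{pmatrix}(1+\eta)^\alpha&0\\0&(1-\eta)^\alpha\end{pmatrix}\begin{pmatrix}1+\vartheta&1-\vartheta\\1-\vartheta&1+\vartheta\end{pmatrix}.$$

Its spectral radius is at most one. Hence, as $\eta\to0$,

$$0\le\det(I-M)=\alpha\eta^2\Big[\tfrac12(1+\vartheta)(1-\alpha)-\vartheta\Big]+O(\eta^4).$$

This forces $p\ge(1+\vartheta)/(1-\vartheta)=1+\Delta^2/2+O(\Delta^4)$, which fails for $p=1+\kappa\Delta^2$ when $\Delta>0$ is small.

*(iii)* Take $\alpha=1$, with $D$ and $\mathcal X$ as in Lemma 3. Put $\psi(z)=e^{x_j\cdot z}/D(z)$ and $\xi=x_k-x_j$. Then

$$M_{jk}=\hat s_j\,\frac{\mathbb E[\psi(Z)^2e^{\xi\cdot Z}]}{\mathbb E[\psi(Z)]^2}=\hat s_j\,e^{|\xi|^2/2}\,\frac{\mathbb E[\psi(Z+\xi)^2]}{\mathbb E[\psi(Z)]^2}.$$

I bound the last ratio by the standard heat-flow interpolation. For $t\in[0,1]$, let

$$\psi_t(z)=\mathbb E\,\psi\big(z+\sqrt{1-t}\,Z\big),\qquad\Phi(t)=\mathbb E\big[\psi_t(\sqrt t\,Z+t\xi)^2\big].$$

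The ratio is $\Phi(1)/\Phi(0)$. The heat equation and Gaussian integration by parts give

$$\Phi'(t)=\mathbb E\Big[\psi_t^2\big(|\nabla\log\psi_t+\xi|^2-|\xi|^2\big)\Big],$$

with the integrand evaluated at $\sqrt t\,Z+t\xi$. These steps are justified because $\psi$ and its derivatives grow at most exponentially.

Since $\nabla\log\psi_t$ is a weighted average of values of $\nabla\log\psi$, we have $\nabla\log\psi_t+\xi\in x_k-\mathcal X$. Therefore $\Phi'\le(\max_l\Delta_{kl}^2-|\xi|^2)\Phi$, and

$$M_{jk}\le\hat s_j\exp\Big(\max_l\Delta_{kl}^2-\tfrac12\Delta_{jk}^2\Big).$$

Conversely, let the mean utility of alternative $l$ exceed all the others by an amount tending to infinity. For all $j$ at once, dominated convergence gives

$$M_{jk}\to\hat s_j\exp\Big(\tfrac12|x_j+x_k-2x_l|^2-|x_j-x_l|^2\Big)=\hat s_j\exp\Big(\Delta_{kl}^2-\tfrac12\Delta_{jk}^2\Big).$$

On the convex set $(0,\infty)^J$, the smallest $\ell^1$ Lipschitz constant is the supremum of the column sums of $M$. This is the stated expression. □

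### Proof of Proposition 4

**Notation.** Put $w_k=e^{\delta_k}/\sum_{l=0}^Je^{\delta_l}$, and define

$$m_j(w)=\mathbb E\left[\frac{e^{\mu_j}}{\sum_lw_le^{\mu_l}}\right],\qquad m_{jk}(w)=\mathbb E\left[\frac{e^{\mu_j+\mu_k}}{(\sum_lw_le^{\mu_l})^2}\right].$$

Because $F$ is light-tailed, these functions are positive and continuous on the closed simplex $\Sigma\subset\mathbb R^{J+1}$. In terms of them,

$$A_{jk}=\frac{w_km_{jk}}{m_j},\qquad e^{T_j-\delta_k}=\frac{\hat s_j}{w_km_j}.$$

The face $w_0=0$ is the model without the outside option. For that model, let

$$R(\delta)=\delta+\log q-\log\mathcal S^\infty(\delta),\qquad P(\delta)=\nabla R(\delta),\qquad r(\delta)=R(\delta)-P(\delta)\delta.$$

The matrix $P$, with entries $\mathbb E[\pi_j^\infty\pi_k^\infty]/\mathcal S_j^\infty$, is positive and stochastic. The function $r$ is bounded, since $r_j=\sum_kP_{jk}\log\big(q_j/(w_km_j)\big)$ and $w_k\log w_k$ is bounded.

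For an arbitrary list of vectors $\delta^1,\dots,\delta^n\in\mathbb R^J$, not necessarily iterates, put

$$\Gamma(\delta^1,\dots,\delta^n)=\sum_{i=1}^nP(\delta^1)\cdots P(\delta^{i-1})\,r(\delta^i).$$

Let $\gamma_n$ be the supremum of $\Gamma_j$ over all $j$ and all such lists. The sequence $\gamma_n$ is finite and subadditive. It is also nonnegative, because the constant list $\delta^\infty$ gives $\Gamma=(I-P(\delta^\infty)^n)\delta^\infty$, whose largest entry is nonnegative. Define

$$\gamma=\lim_{n\to\infty}\gamma_n/n\in[0,\infty),\qquad s_0^{\rm crit}=1-e^{-\gamma}.\tag{6}$$

With $\beta=-\log(1-\hat s_0)>0$, condition (a) says that $\gamma<\beta$. Clearly (b) implies (c).

**Lemma 4.** *Condition (a) implies (b).*

*Proof.* Choose $n$ with $\gamma_n<n\beta$. The matrix (5) can be written as

$$M_{jk}(\alpha,w)=(\hat s_j/m_j)^\alpha\,w_k^{1-\alpha}\,m_{jk}/m_j.$$

Both $M$ and $\partial_\alpha M$ are continuous on $[0,1/2]\times\Sigma$. Let

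$$\Psi(\alpha,w^1,\dots,w^n)=M(\alpha,w^1)\cdots M(\alpha,w^n)\mathbf 1.$$

The row sums of $M(0,w)$ are $1-w_0m_{j0}/m_j$. So at $\alpha=0$ every $\Psi_j$ is at most one, and strictly less than one if some $w_0^i>0$. If instead every $w_0^i=0$, the product rule gives

$$\partial_\alpha\Psi_j\big|_{\alpha=0}=\Gamma_j-n\beta\le\gamma_n-n\beta<0.$$

This is computed where all inside weights are positive, and the upper bound extends to the rest of the face by continuity.

In both cases, the point $(w^1,\dots,w^n)$ has a neighborhood on which $\max_j\Psi_j<1$ for all small $\alpha>0$. By compactness, for every small $\alpha>0$ there is a $c\in(0,1)$ such that all products of $n$ matrices $M(\alpha,w)$ have sup-norm at most $c^n$.

Following Rota and Strang (1960), define

$$\|v\|=\max_{0\le i<n}\ \max_{w^1,\dots,w^i\in\Sigma}c^{-i}\,\|M(\alpha,w^1)\cdots M(\alpha,w^i)v\|_\infty.$$

This is a norm, and $\|M(\alpha,w)v\|\le c\|v\|$ for all $w$. The mean-value inequality on $(0,\infty)^J$ gives (b). □

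**Lemma 5.** *Condition (c) implies (a).*

*Proof.* If $J=1$, then $r=0$ and (a) always holds. So let $J\ge2$, and suppose that $T$ is a contraction in the units $h$ with modulus $c\in(0,1)$. Put $g_j=\log h_j'$. The Jacobian in these units is

$$H_{jk}(\delta)=\exp\big(g_j(T_j(\delta))-g_k(\delta_k)\big)A_{jk}(\delta).$$

By equivalence of norms, the row sums of any product of $n$ such matrices are at most $Cc^n$. Here and below, $C$ denotes constants that depend neither on $n$ nor on the list of vectors considered.

For fixed $\delta$ and $t\to\infty$, the formulas in terms of $w$ give

$$A_{jk}(\delta+t\mathbf 1)\to P_{jk}(\delta),\qquad T_j(\delta+t\mathbf 1)-t\to R_j(\delta)-\beta,\qquad\frac{d}{dt}T_j(\delta+t\mathbf 1)=1-O(e^{-t}).\tag{7}$$

*Step 1: The functions $g_j$ grow at most linearly.* I claim that

$$|g_j(t)-g_k(t')|\le C(1+|t-t'|)\qquad\text{for all }j,k\text{ and all }t,t'\ge0.\tag{8}$$

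Set $\delta_j=t$, and $\delta_l=t+z$ for every other product, with $|z|\le z_0$. If $z_0$ and $t$ are large, $\mathcal S_j$ is near one at $z=-z_0$ and near zero at $z=z_0$. So there is an $\epsilon>0$ such that, for fixed large $z_0$ and all large $t$, the quantity $T_j(\delta)-t=\log(\hat s_j/\mathcal S_j)$ takes every value in $[-\epsilon,\epsilon]$.

At these points $A_{jj}$ is bounded away from zero. Thus $H_{jj}\le C$ gives $g_j(t+u)-g_j(t)\le C$ for $|u|\le\epsilon$ and large $t$. Chaining this inequality in both directions, and using continuity on bounded intervals, proves (8) for $j=k$.

At $\delta=t\mathbf 1$ with $t\ge0$, the difference $T_j-t$ is bounded and $A_{jk}$ is bounded away from zero. So $H_{jk}\le C$ gives $g_j(t)-g_k(t)\le C$, which completes the proof of (8).

*Step 2: Averaging.* By (8), there is a sequence $\ell\to\infty$ along which $g_1(\ell)/\ell$ converges to a real number $\bar\alpha$. Suppose that $\theta(t)-t\to b$ and $\theta'(t)=1-O(e^{-t})$. Since $g_j(\theta(t))=O(1+t)$, multiplying this function by $\theta'(t)$ changes its integral over $[0,\ell]$ by $O(1)$. A change of variables and (8) then give

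$$\frac1\ell\int_0^\ell\big[g_j(\theta(t))-g_j(t)\big]\,dt=\frac1\ell\int_\ell^{\theta(\ell)}g_j(u)\,du+O(1/\ell)\ \longrightarrow\ \bar\alpha b.\tag{9}$$

*Step 3: Products of Jacobians.* Fix $\delta^1,\dots,\delta^n$ and $j$. Let $j_0=j,j_1,\dots,j_n$ be a Markov chain whose $i$th transition matrix is $P(\delta^i)$. The $j$th row sum of $H(\delta^1+t\mathbf 1)\cdots H(\delta^n+t\mathbf 1)$ equals

$$\mathbb E\prod_{i=1}^n\frac{H_{j_{i-1}j_i}(\delta^i+t\mathbf 1)}{P_{j_{i-1}j_i}(\delta^i)}.$$

Jensen's inequality and (7) give, as $t\to\infty$,

$$\mathbb E\sum_{i=1}^n\Big[g_{j_{i-1}}\big(T_{j_{i-1}}(\delta^i+t\mathbf 1)\big)-g_{j_i}\big(\delta^i_{j_i}+t\big)\Big]\le n\log c+C+o(1).$$

Subtract $g_{j_{i-1}}(t)-g_{j_i}(t)$ from the $i$th term. The amounts subtracted add up to $g_{j_0}(t)-g_{j_n}(t)$, which is bounded by (8). Now average over $t\in[0,\ell]$, and use (7) and (9). The $i$th term tends to $\bar\alpha\big(R_{j_{i-1}}(\delta^i)-\beta-\delta^i_{j_i}\big)$. Taking expectations,

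$$\bar\alpha\big(\Gamma_j(\delta^1,\dots,\delta^n)-n\beta\big)\le n\log c+C.$$

For the constant list $\delta^\infty$, $\Gamma_j$ is bounded in $n$. Hence $-\bar\alpha\beta\le\log c$, and so $\bar\alpha>0$. We may therefore take the supremum over lists and over $j$, divide by $n$, and obtain $\bar\alpha(\gamma-\beta)\le\log c<0$. Thus $\gamma<\beta$. □

*Proof of Proposition 4.* Lemmas 4 and 5 give the equivalence. It remains to evaluate $\gamma$ in the two special cases.

*Log-concave tastes.* The function $\pi_j^\infty$ is jointly log-concave in $(\delta,\mu)$. Integrating out some arguments of a log-concave function leaves a log-concave function (Prékopa, 1973), so each $R_j$ is convex. Since $R(\delta^\infty)=\delta^\infty$,

$$\delta^\infty\ge R(\delta)+P(\delta)(\delta^\infty-\delta),\qquad\text{that is,}\qquad r(\delta)\le\big(I-P(\delta)\big)\delta^\infty.$$

Substituting this bound into $\Gamma$ gives a telescoping sum. Hence $\gamma_n\le2\|\delta^\infty\|_\infty$ for every $n$, and $\gamma=0$.

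*Two consumer types.* Let $\mathbf e_1$ be the first unit vector. Let $\mu=2\lambda\mathbf e_1$ with probability $\eta$, and $\mu=0$ otherwise. Put $\delta^\pm=\pm\lambda\mathbf e_1$, and let $\lambda\to\infty$ with $\eta$, $q$, and $J\ge2$ fixed.

At $\delta^+$, both types choose product 1 with probability $1-O(e^{-\lambda})$. Therefore

$$P_{j1}(\delta^+)=1-O(e^{-\lambda})\ \text{ for every }j,\qquad r_1(\delta^+)=\log q_1+O(\lambda e^{-\lambda}).$$

At $\delta^-$, the first type still does so, while the second chooses product 1 with probability $O(e^{-\lambda})$. Therefore

$$P_{11}(\delta^-)=1-O(e^{-\lambda}),\qquad r_1(\delta^-)=\log(q_1/\eta)+O(\lambda e^{-\lambda}).$$

In addition, $r_j(\delta^\pm)\ge\log q_j-\lambda$ for every $j$.

Take the list that alternates between $\delta^-$ and $\delta^+$, and start the associated Markov chain at product 1. At every date the chain is at product 1 with probability $1-O(e^{-\lambda})$. This error is uniform in the date, because each step at $\delta^+$ returns the chain to product 1 with that probability from any state. Hence

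$$\gamma\ge\log q_1-\tfrac12\log\eta-O(\lambda e^{-\lambda}).$$

Choosing $\eta$ small and then $\lambda$ large makes $\gamma$ as large as desired. □
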